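\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\title[A short proof of joint convergence for moving averages]
{A short proof of a joint functional limit theorem for sums and maxima of heavy-tailed moving averages with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Krizmani\'{c}'s functional limit theorem, in the weak $M_{2}$ topology, for partial sums and maxima of moving averages with random coefficients. The innovations are stationary, strongly mixing and regularly varying with index $\alpha \in (0,2)$. They satisfy condition $D'$ and, for $\alpha \geq 1$, the centering, small jump and maximal moment conditions of the original theorem. The coefficients $C_{j}$ are independent of the innovations, and their partial sums lie between zero and their total. Both coordinates are obtained from the $J_{1}$ limit theorem for the innovations through one deterministic continuity property, which has to be checked only on step functions. The moment conditions on the coefficients are weakened to $\sum_{j}|C_{j}|^{\delta}<\infty$ a.s.\ for some $\delta \in (0,1]$ with $\delta<\alpha$.
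\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

For i.i.d.\ regularly varying random variables with index $\alpha \in (0,2)$, the same few large observations govern the sum and the maximum. The two processes converge jointly to a stable L\'{e}vy process and an extremal process (Chow and Teugels~\cite{ChTe79}). A moving average spreads each large observation over several consecutive times (Davis and Resnick~\cite{DaRe85}). Avram and Taqqu~\cite{AvTa92} showed that this destroys $J_{1}$ convergence of the partial sums. They conjectured that $M_{2}$ convergence survives if the partial sums of the coefficients stay between zero and their total, and Basrak and Krizmani\'{c}~\cite{BaKr14} proved it. Krizmani\'{c}~\cite{Kr22} obtained joint convergence of sums and maxima with random coefficients and weakly dependent innovations. The purpose of this paper is to give a simpler proof of that theorem.

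The setting is the following. The innovations $(Z_{i})_{i \in \mathbb{Z}}$ form a strictly stationary sequence, the function $x \mapsto \Pr(|Z_{1}|>x)$ is regularly varying with index $-\alpha$, where $\alpha \in (0,2)$, and
\begin{equation}\label{e:pr}
 \frac{\Pr(Z_{1}>x)}{\Pr(|Z_{1}|>x)} \to p, \qquad \frac{\Pr(Z_{1}<-x)}{\Pr(|Z_{1}|>x)} \to r \qquad \textrm{as } x \to \infty.
\end{equation}
Choose $a_{n}>0$ with $n\Pr(|Z_{1}|>a_{n}) \to 1$. The measures $n\Pr(Z_{1}/a_{n} \in \cdot\,)$ then converge vaguely on $\overline{\mathbb{R}} \setminus \{0\}$ to
$$ \mu(\rmd x) = \big( p 1_{(0,\infty)}(x) + r 1_{(-\infty,0)}(x) \big) \alpha |x|^{-\alpha-1}\,\rmd x.$$
Dependence is restricted in two ways. The first is strong mixing:
$$ \alpha_{Z}(n) := \sup \{ |\Pr(A \cap B)-\Pr(A)\Pr(B)| : A \in \sigma(Z_{i}, i \leq 0),\ B \in \sigma(Z_{i}, i \geq n) \} \to 0.$$
The second is condition $D'$ of Davis~\cite{Da83}:
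\begin{equation}\label{e:D}
 \lim_{k \to \infty} \limsup_{n \to \infty}\, n \sum_{i=1}^{\floor{n/k}} \Pr ( |Z_{0}|>ua_{n},\, |Z_{i}|>ua_{n} ) = 0, \qquad u>0.
\end{equation}
For $\alpha \geq 1$ one also assumes the centering condition
\begin{equation}\label{e:center}
 Z_{1} \textrm{ is symmetric if } \alpha=1, \qquad \E Z_{1}=0 \textrm{ if } \alpha>1,
\end{equation}
and the small jump condition: for every $\epsilon>0$,
\begin{equation}\label{e:small}
 \lim_{u \downarrow 0} \limsup_{n \to \infty} \Pr \bigg( \max_{k \leq n} \bigg| \sum_{i=1}^{k} \Big( Z_{i}1_{\{|Z_{i}| \leq ua_{n}\}} - \E \big( Z_{1}1_{\{|Z_{1}| \leq ua_{n}\}} \big) \Big) \bigg| > \epsilon a_{n} \bigg)=0.
\end{equation}
If $\alpha \geq 1$ and the moving average has infinite order, one further assumes
\begin{equation}\label{e:maxmom}
 \limsup_{n \to \infty}\, \E \max_{k \leq n} \bigg| \frac{1}{a_{n}} \sum_{i=1}^{k} Z_{i}1_{\{|Z_{i}| \leq a_{n}\}} \bigg| < \infty.
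\end{equation}

The coefficients $(C_{j})_{j \geq 0}$ are random and independent of $(Z_{i})$. We require that
\begin{equation}\label{e:sum}
 \sum_{j=0}^{\infty}|C_{j}|^{\delta}<\infty \quad \textrm{a.s.} \qquad \textrm{for some } \delta \in (0,1] \textrm{ with } \delta<\alpha,
\end{equation}
and that almost surely
\begin{equation}\label{e:between}
 C_{0}+\dots+C_{s} \ \textrm{ lies between } 0 \textrm{ and } C:=\sum_{j=0}^{\infty}C_{j} \quad \textrm{for all } s \geq 0.
\end{equation}
Here and below, ``between'' includes the endpoints. Put $C_{+}=\sup_{j}(C_{j} \vee 0)$ and $C_{-}=\sup_{j}(-C_{j} \vee 0)$. The moving average is
$$ X_{i}=\sum_{j=0}^{\infty}C_{j}Z_{i-j}, \qquad i \in \mathbb{Z}.$$
This series converges absolutely a.s., because $\sum_{j}|C_{j}Z_{i-j}|^{\delta}$ has finite conditional mean given the coefficients. The object of study is $L_{n}=(V_{n},M_{n})$, where
$$ V_{n}(t)=\frac{1}{a_{n}}\sum_{i=1}^{\floor{nt}}X_{i}, \qquad M_{n}(t)=\frac{1}{a_{n}}\bigvee_{i=1}^{\floor{nt} \vee 1}X_{i}, \qquad t \in [0,1].$$

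Theorems 4.1 and 5.1 in Krizmani\'{c}~\cite{Kr22} state that $L_{n}$ converges in the weak $M_{2}$ topology, for finite and infinite order respectively. In the latter, (\ref{e:sum}) is replaced by stronger moment conditions. The proof there first derives a three-dimensional $M_{1}$ limit theorem for the innovations from a point process theorem of Basrak and Tafro~\cite{BaTa16}. It then treats sums and maxima of finite order moving averages separately, through decompositions into exceptional events taken from Krizmani\'{c}~\cite{Kr22-1,Kr22-2}. Finally it passes to infinite order, with different estimates for $\alpha<1$, $\alpha=1$ and $\alpha>1$.

We prove both theorems at once, under the assumptions listed above. Up to a negligible error, $V_{n}$ is a linear filter applied to
$$ S_{n}(t)=\frac{1}{a_{n}}\sum_{i=1}^{\floor{nt}}Z_{i}, \qquad t \in [0,1],$$
and $M_{n}(t)$ is the greatest jump of $V_{n}$ up to time $t$. Both operations are Lipschitz in the uniform norm, with constants that do not depend on $n$. It is therefore enough to see what a finite filter does to a step function. It replaces a jump $h$ by consecutive jumps $c_{0}h,\ldots,c_{q}h$, and both limits can be read off from this. No probability estimate for the $M_{2}$ distance between graphs is needed, and no limit theorem for maxima. Random coefficients are handled by conditioning, which is why their moments play no role.

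The closest earlier method is that of Tyran-Kami\'{n}ska~\cite{Ty10b}, who transferred functional limit theorems from the innovations to linear processes with nonnegative deterministic coefficients, using $M_{1}$ continuity of addition. For Brownian limits see Peligrad and Utev~\cite{PeUt06}. Condition (\ref{e:maxmom}) and the truncation in Lemma~\ref{l:moment} come from~\cite{Ty10b}, and we shorten the filter in the same way as~\cite{BaKr14,Kr22}. The description of extremal processes by greatest jumps is classical, see Resnick and Rubinovitch~\cite{ReRu73}. Related ideas appear in Hintze and Pavlyukevich~\cite{HiPa14}, on exponential smoothing of L\'{e}vy paths, and in Basrak, Planini\'{c} and Soulier~\cite{BPS18}, on the range of partial sums within a cluster of extremes.

Section~\ref{S:top} fixes the notation for the topologies. Section~\ref{S:innov} contains the two facts about $S_{n}$ that we use. The deterministic argument is in Section~\ref{S:filter}, and the limit theorem is stated and proved in Section~\ref{S:MA}.

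\section{Skorokhod $J_{1}$ and $M_{2}$ topologies}\label{S:top}

Let $D$ be the space of real c\`{a}dl\`{a}g functions on $[0,1]$, and $D_{\uparrow}$ the subset of nondecreasing ones. We write $\|\cdot\|$ for the uniform norm, taking the larger of the two norms for a pair of functions. We set $x(0-)=x(0)$ and $\Delta x(t)=x(t)-x(t-)$.

Convergence $x_{n} \to x$ in the $J_{1}$ topology means that $\|x_{n}-x \circ \lambda_{n}\| \to 0$ for some increasing homeomorphisms $\lambda_{n}$ of $[0,1]$ that tend uniformly to the identity.

The completed graph of $x \in D$ is
$$ \Gamma_{x}=\{(t,z) \in [0,1] \times \mathbb{R} : z \textrm{ lies between } x(t-) \textrm{ and } x(t)\}.$$
Its part over any interval of times is connected. The $M_{2}$ metric $d_{M_{2}}(x,y)$ is the Hausdorff distance between $\Gamma_{x}$ and $\Gamma_{y}$ in the maximum norm of $\mathbb{R}^{2}$. It satisfies $d_{M_{2}}(x,y) \leq \|x-y\|$. The weak $M_{2}$ topology on $D \times D$ is given by the metric
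$$ d_{p}\big((x_{1},x_{2}),(y_{1},y_{2})\big)=d_{M_{2}}(x_{1},y_{1}) \vee d_{M_{2}}(x_{2},y_{2}),$$
see Whitt~\cite{Whitt02}, Sections 12.10--12.11. The $M_{2}$ topology is coarser than the $J_{1}$ topology, which is separable and whose Borel $\sigma$-field is generated by the evaluations. Measurability of the maps below can therefore be checked at each fixed time.

The greatest jump functional $G \colon D \to D_{\uparrow}$ is defined by
$$ G(x)(t)=\sup_{0 \leq s \leq t}\Delta x(s).$$
It is nonnegative, since $\Delta x(0)=0$, and
\begin{equation}\label{e:GLip}
 \|G(x)-G(y)\| \leq 2\|x-y\|.
\end{equation}

\section{Partial sums of the innovations}\label{S:innov}

Neither the coefficients nor the maxima $M_{n}$ appear in this section.

\begin{cond}\label{c:Z}
The sequence $(Z_{i})$ is strictly stationary and strongly mixing, $Z_{1}$ is regularly varying with index $\alpha \in (0,2)$, and $(\ref{e:pr})$ and $(\ref{e:D})$ hold. If $\alpha \geq 1$, then $(\ref{e:center})$ and $(\ref{e:small})$ hold too.
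\end{cond}

Put $b=0$ if $\alpha=1$ and $b=(p-r)\alpha/(1-\alpha)$ otherwise. Let $V$ be the $\alpha$--stable L\'{e}vy process with characteristic triple $(0,\mu,b)$, that is,
$$ \E e^{izV(1)}=\exp \bigg( ibz+\int \big( e^{izx}-1-izx1_{[-1,1]}(x) \big)\,\mu(\rmd x) \bigg).$$
The points $(t,\Delta V(t))$ with $\Delta V(t) \neq 0$ form a Poisson process $N$ with intensity $\mathrm{Leb} \times \mu$. Consequently
\begin{equation}\label{e:M12}
 M^{(1)}=G(V) \qquad \textrm{and} \qquad M^{(2)}=G(-V)
\end{equation}
are extremal processes, with exponent measures $p\alpha x^{-\alpha-1}\rmd x$ and $r\alpha x^{-\alpha-1}\rmd x$ on $(0,\infty)$.

Write $Z_{n,i}=Z_{i}/a_{n}$. Karamata's theorem gives
\begin{align}
 n\E \big( |Z_{n,1}|^{\beta}1_{\{|Z_{n,1}|>1\}} \big) &\to \frac{\alpha}{\alpha-\beta} && (0<\beta<\alpha), \label{e:K1}\\
 n\E \big( |Z_{n,1}|1_{\{|Z_{n,1}| \leq u\}} \big) &\to \frac{\alpha u^{1-\alpha}}{1-\alpha} && (\alpha<1,\ u>0). \label{e:K2}
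\end{align}
Applied to the two tails separately and combined with (\ref{e:center}), it also gives
\begin{equation}\label{e:K3}
 n\E \big( Z_{n,1}1_{\{|Z_{n,1}| \leq 1\}} \big) \to b.
\end{equation}

The next result is known. In view of (\ref{e:K3}), it is contained in Theorem 1.1 and Corollary 1.2 of Tyran-Kami\'{n}ska~\cite{Ty10a}. We recall the classical argument (cf.\ Durrett and Resnick~\cite{DuRe78} and Davis~\cite{Da83}) only so that the paper rests on textbook results alone.

\begin{prop}\label{p:J1}
Under Condition~\ref{c:Z}, $S_{n} \dto V$ in $D$ with the $J_{1}$ topology.
\end{prop}

\begin{proof}
We first show that the point process $N_{n}$ with points $(i/n,Z_{n,i})$, $1 \leq i \leq n$, converges in distribution to $N$ on $[0,1] \times (\overline{\mathbb{R}} \setminus \{0\})$. Let $f(t,x) \geq 0$ be continuous and vanish for $|x| \leq u$, where $u>0$, and put $\xi_{i}=1-e^{-f(i/n,Z_{n,i})}$. Then $0 \leq \xi_{i} \leq 1_{\{|Z_{n,i}|>u\}}$, so $\max_{i}\E\xi_{i}=O(1/n)$. By vague convergence, $\sum_{i}\E\xi_{i} \to m:=\iint(1-e^{-f})\,\rmd t\,\rmd\mu$.

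Split $\{1,\ldots,n\}$ into $k$ consecutive blocks $B$ of length $\floor{n/k}$ or $\lceil n/k \rceil$. Removing the last $\floor{\sqrt{n}}$ indices of each block, using strong mixing, and restoring these indices, we get
$$ \E\prod_{i=1}^{n}(1-\xi_{i})=\prod_{B}\E\prod_{i \in B}(1-\xi_{i})+O\big( k/\sqrt{n}+k\alpha_{Z}(\floor{\sqrt{n}}) \big).$$
Let $m_{B}=\sum_{i \in B}\E\xi_{i}=O(1/k)$. Since $0 \leq \prod(1-\xi_{i})-1+\sum\xi_{i} \leq \sum_{i<j}\xi_{i}\xi_{j}$ on each block, and $|e^{-m_{B}}-1+m_{B}| \leq m_{B}^{2}$,
$$ \sum_{B}\bigg| \E\prod_{i \in B}(1-\xi_{i})-e^{-m_{B}} \bigg| \leq n\sum_{i=1}^{\floor{n/k}}\Pr(|Z_{n,0}|>u,\,|Z_{n,i}|>u)+O(1/k).$$
Let $n \to \infty$ and then $k \to \infty$. By (\ref{e:D}), $\E e^{-N_{n}(f)} \to e^{-m}=\E e^{-N(f)}$, and so $N_{n} \dto N$.

Now fix $u \in (0,1)$. Almost surely $N$ has finitely many points with $|x| \geq u$. They occur at distinct times in $(0,1)$ and satisfy $u<|x|<\infty$. At such a configuration, summation of the points with $|x|>u$ is continuous into the $J_{1}$ topology (Resnick~\cite{Re07}, Section 7.2.3). Together with (\ref{e:K3}), this shows that
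$$ S_{n}^{(u)}(t)=\sum_{i=1}^{\floor{nt}}Z_{n,i}1_{\{|Z_{n,i}|>u\}}+\floor{nt}\E\big( Z_{n,1}1_{\{|Z_{n,1}| \leq u\}} \big)$$
converges in distribution, in the $J_{1}$ topology, to
$$ V^{(u)}(t)=\sum_{s \leq t}\Delta V(s)1_{\{|\Delta V(s)|>u\}}+t\bigg( b-\int_{u<|x| \leq 1}x\,\mu(\rmd x) \bigg).$$
By the L\'{e}vy--It\^{o} decomposition, $\|V^{(u)}-V\| \to 0$ a.s.\ as $u \downarrow 0$ (Sato~\cite{Sa99}, Theorem 19.2). Moreover, $\lim_{u \downarrow 0}\limsup_{n}\Pr(\|S_{n}-S_{n}^{(u)}\|>\epsilon)=0$ for all $\epsilon>0$. This is (\ref{e:small}) if $\alpha \geq 1$, and it follows from (\ref{e:K2}) and Markov's inequality if $\alpha<1$. The converging together theorem (Billingsley~\cite{Bi99}, Theorem 3.2) now gives $S_{n} \dto V$.
\end{proof}

\begin{lem}\label{l:moment}
Assume Condition~\ref{c:Z}, and also $(\ref{e:maxmom})$ if $\alpha \geq 1$. If $\delta \in (0,1]$ and $\delta<\alpha$, then $\limsup_{n}\E\|S_{n}\|^{\delta}<\infty$.
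\end{lem}

\begin{proof}
On $[0,\infty)$ the function $y^{\delta}$ is subadditive and at most $1+y$. Hence
$$ \E\|S_{n}\|^{\delta} \leq 1+\E\max_{k \leq n}\bigg| \sum_{i=1}^{k}Z_{n,i}1_{\{|Z_{n,i}| \leq 1\}} \bigg|+n\E\big( |Z_{n,1}|^{\delta}1_{\{|Z_{n,1}|>1\}} \big).$$
The last term is bounded by (\ref{e:K1}). The middle term is bounded by (\ref{e:K2}) if $\alpha<1$, and by (\ref{e:maxmom}) if $\alpha \geq 1$.
\end{proof}

\section{Linear filters and the sum-maximum functional}\label{S:filter}

This section is deterministic. For a real sequence $c=(c_{j})_{j \geq 0}$ with $\|c\|_{1}=\sum_{j}|c_{j}|<\infty$, put $\bar{c}=\sum_{j}c_{j}$. Call such a sequence \emph{admissible} if all its partial sums lie between $0$ and $\bar{c}$. For $x \in D$ define the filtered path
$$ F_{n}^{c}x(t)=\sum_{j=0}^{\floor{nt}}c_{j}\,x\Big( \frac{\floor{nt}-j}{n} \Big), \qquad t \in [0,1],$$
and the sum-maximum functionals
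$$ \Psi_{n}(c,x)=\big( F_{n}^{c}x,\ G(F_{n}^{c}x) \big), \qquad \Psi(c,x)=\Big( \bar{c}\,x,\ \sup_{j \geq 0}G(c_{j}x) \Big).$$
With $c_{\pm}=\sup_{j}(\pm c_{j} \vee 0)$, separating the coefficients by sign gives
\begin{equation}\label{e:signs}
 \sup_{j \geq 0}G(c_{j}x)=c_{+}G(x) \vee c_{-}G(-x).
\end{equation}
All these functionals take values in $D \times D_{\uparrow}$. If $\Theta$ is $\Psi$ or any $\Psi_{n}$, then by (\ref{e:GLip})
\begin{equation}\label{e:Lip}
\begin{split}
 \|\Theta(c,x)-\Theta(c',x')\| &\leq 2\sum_{j=0}^{\infty}\|c_{j}x-c_{j}'x'\|\\
 &\leq 2\|c\|_{1}\|x-x'\|+2\|c-c'\|_{1}\|x'\|.
\end{split}
\end{equation}

\begin{prop}\label{p:filter}
Let $c$ be admissible, and let $x_{n} \to x$ in the $J_{1}$ topology, where $x(0)=0$ and $\Delta x(1)=0$. Then $d_{p}(\Psi_{n}(c,x_{n}),\Psi(c,x)) \to 0$.
\end{prop}

\begin{proof}
Take time changes $\lambda_{n}$ as in Section~\ref{S:top}, so that $\|x_{n}-x \circ \lambda_{n}\| \to 0$.

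\emph{Finite filters and step functions.} Suppose first that $c_{j}=0$ for $j>q$, that
\begin{equation}\label{e:step}
 x=\sum_{l=1}^{m}h_{l}1_{[t_{l},1]}, \qquad 0<t_{1}<\dots<t_{m}<1,
\end{equation}
and that $x_{n}=x \circ \lambda_{n}$. With $k_{n,l}=\lceil n\lambda_{n}^{-1}(t_{l}) \rceil$ we have $k_{n,l}/n \to t_{l}$ and
$$ y_{n}(t):=F_{n}^{c}x_{n}(t)=\sum_{l=1}^{m}\sum_{j=0}^{q}c_{j}h_{l}\,1_{\{t \geq (k_{n,l}+j)/n\}}.$$
Let $\eta>0$ be so small that the intervals $I_{l}=[t_{l}-\eta,t_{l}+\eta]$ are disjoint and contained in $(0,1)$. Let $n$ be so large that, for each $l$, the times $(k_{n,l}+j)/n$, $0 \leq j \leq q$, lie in the interior of $I_{l}$. Denote by $(v,w)$ either of the pairs
$$ (y_{n},\ \bar{c}\,x) \qquad \textrm{and} \qquad \Big( G(y_{n}),\ \sup_{j}G(c_{j}x) \Big).$$
It has the following two properties.
\begin{itemize}
\item[(a)] \emph{At every $t$ outside the interiors of the $I_{l}$, the functions $v$ and $w$ are continuous and equal.} All jumps occur in those interiors. The common value is $\bar{c}\sum_{t_{l} \leq t}h_{l}$ for the first pair. For the second it is the largest of $0$ and the numbers $c_{j}h_{l}$ with $j \leq q$ and $t_{l} \leq t$.
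\item[(b)] \emph{On each $I_{l}$, both functions stay between their values at the endpoints of $I_{l}$.} Three of the four functions are monotone on $I_{l}$. The fourth, $y_{n}$, moves from $\bar{c}\,x(t_{l}-)$ to $\bar{c}\,x(t_{l}-)+\bar{c}\,h_{l}$ through the values $\bar{c}\,x(t_{l}-)+(c_{0}+\dots+c_{s})h_{l}$, and $c$ is admissible.
\end{itemize}
By (a), $\Gamma_{v}$ and $\Gamma_{w}$ coincide outside the strips $I_{l} \times \mathbb{R}$. By (a), (b) and connectedness, their parts inside one strip have the same projection on the vertical axis, namely the segment between the two endpoint values. So each point of one graph is within horizontal distance $2\eta$ of a point of the other at the same height. Thus $d_{M_{2}}(v,w) \leq 2\eta$ for all large $n$, which settles this case.

\emph{The general case.} Let $\epsilon>0$. A c\`{a}dl\`{a}g function is a uniform limit of step functions (Billingsley~\cite{Bi99}, Section 12, Lemma 1). Since $x(0)=0$ and $\Delta x(1)=0$, we can choose $x'$ of the form (\ref{e:step}) with $\|c\|_{1}\|x-x'\| \leq \epsilon$. Next let
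$$ c'=\Big( c_{0},\ldots,c_{q-1},\sum_{j \geq q}c_{j},0,0,\ldots \Big),$$
with $q$ so large that $\|c-c'\|_{1}\|x'\| \leq \epsilon$. This sequence is admissible, because its total is $\bar{c}$ and each of its partial sums is either $\bar{c}$ or a partial sum of $c$.

The functions $x_{n}'=x' \circ \lambda_{n}$ satisfy $\|x_{n}'\|=\|x'\|$ and $\|x_{n}-x_{n}'\| \leq \|x-x'\|+o(1)$. Applying (\ref{e:Lip}) to $\Psi_{n}$ and to $\Psi$, we obtain
$$ d_{p}\big( \Psi_{n}(c,x_{n}),\Psi(c,x) \big) \leq d_{p}\big( \Psi_{n}(c',x_{n}'),\Psi(c',x') \big)+8\epsilon+o(1).$$
The first term on the right tends to zero by the previous case, and $\epsilon$ is arbitrary.
\end{proof}

\section{Finite and infinite order moving average processes}\label{S:MA}

\begin{thm}\label{t:main}
Let $(Z_{i})$ satisfy Condition~\ref{c:Z}. Let $(C_{j})$ be independent of $(Z_{i})$ and satisfy $(\ref{e:sum})$ and $(\ref{e:between})$. If $\alpha \geq 1$, assume also that either $(\ref{e:maxmom})$ holds or almost surely only finitely many $C_{j}$ are nonzero. Then, as $n \to \infty$,
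$$ L_{n} \dto L:=\big( C^{(0)}V,\ C^{(1)}M^{(1)} \vee C^{(2)}M^{(2)} \big)$$
in $D \times D_{\uparrow}$ with the weak $M_{2}$ topology. Here $V$ is the $\alpha$--stable L\'{e}vy process with triple $(0,\mu,b)$, the extremal processes $M^{(1)}$ and $M^{(2)}$ are given by $(\ref{e:M12})$, and $(C^{(0)},C^{(1)},C^{(2)})$ is a copy of $(C,C_{+},C_{-})$ independent of $V$.
\end{thm}

\begin{proof}
It suffices to show that $\E f(L_{n}) \to \E f(L)$ for every bounded function $f$ on $D \times D_{\uparrow}$ that is Lipschitz with respect to $d_{p}$.

Suppose first that the coefficients form a deterministic sequence $c$. By Proposition~\ref{p:J1} and the Skorokhod representation theorem (Billingsley~\cite{Bi99}, Theorem 6.7), there are copies of the $S_{n}$ that converge a.s.\ in the $J_{1}$ topology to a copy of $V$. Almost surely $V(0)=0$ and $\Delta V(1)=0$, so Proposition~\ref{p:filter} yields
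\begin{equation}\label{e:Psiconv}
 \E f(\Psi_{n}(c,S_{n})) \to \E f(\Psi(c,V)).
\end{equation}

We now compare $L_{n}$ with $\Psi_{n}(c,S_{n})$. Their first coordinates differ only by the contribution of the innovations with nonpositive index:
$$ V_{n}(t)-F_{n}^{c}S_{n}(t)=\sum_{j=1}^{\infty}c_{j}\sum_{i=1}^{\floor{nt} \wedge j}\frac{Z_{i-j}}{a_{n}}.$$
The inner sum has at most $j$ terms. Its absolute value is also at most $\max_{k \leq n}|\sum_{i=1}^{k}Z_{i-j}|/a_{n}$, which by stationarity has the law of $\|S_{n}\|$. Since $y^{\delta}$ is subadditive,
$$ \E\|V_{n}-F_{n}^{c}S_{n}\|^{\delta} \leq \sum_{j=1}^{\infty}|c_{j}|^{\delta}\min\bigg\{ \frac{j\E|Z_{1}|^{\delta}}{a_{n}^{\delta}},\ \E\|S_{n}\|^{\delta} \bigg\}.$$
Each term on the right tends to zero, because $a_{n} \to \infty$. So does the sum. This is immediate if only finitely many $c_{j}$ are nonzero, and otherwise it follows from (\ref{e:sum}), Lemma~\ref{l:moment} and dominated convergence.

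The jumps of $V_{n}$ are the numbers $X_{i}/a_{n}$. Hence $G(V_{n})$ equals $0$ on $[0,1/n)$ and $M_{n} \vee 0$ on $[1/n,1]$. As $M_{n} \geq X_{1}/a_{n}$, with equality on $[0,1/n)$, we have $\|M_{n}-G(V_{n})\| \leq |X_{1}|/a_{n}$. By (\ref{e:GLip}),
$$ \|L_{n}-\Psi_{n}(c,S_{n})\| \leq 2\|V_{n}-F_{n}^{c}S_{n}\|+\frac{|X_{1}|}{a_{n}} \to 0 \qquad \textrm{in probability}.$$
With (\ref{e:Psiconv}), this gives $\E f(L_{n}) \to \E f(\Psi(c,V))$.

Finally, let the coefficient sequence be random, with law $\pi$. By independence, conditioning on its value $c$ does not change the law of $(Z_{i})$, and for $\pi$-almost every $c$ the deterministic case applies. Fubini's theorem and bounded convergence give
$$ \E f(L_{n}) \to \int\E f(\Psi(c,V))\,\pi(\rmd c).$$
By (\ref{e:M12}) and (\ref{e:signs}), the right-hand side is $\E f(L)$.
\end{proof}

\begin{rem}
Theorem~\ref{t:main} contains Theorems 4.1 and 5.1 of Krizmani\'{c}~\cite{Kr22}. The limit is the same, since there too $V$, $M^{(1)}$ and $M^{(2)}$ are built from a single Poisson process, the jumps of $V$ (Remark 4.1 in~\cite{Kr22}). For finite order, (\ref{e:sum}) is automatic. For infinite order and $\alpha \geq 1$, \cite{Kr22} assumes the bound (\ref{e:maxmom}) for some moment of order at least one, uniformly over shifts of $(Z_{i})$. This implies (\ref{e:maxmom}) by Jensen's inequality.

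The assumption $\sum_{j}\E|C_{j}|^{\delta}<\infty$ of~\cite{Kr22} implies (\ref{e:sum}). Two further assumptions made there are not needed: that $\sum_{j}\E|C_{j}|^{\gamma}<\infty$ for some $\gamma \in (\alpha,1)$ when $\alpha<1$, and that $\sum_{j}\E|C_{j}|<\infty$ when $\alpha \geq 1$. For example, take $C_{j}=A^{j}$ with $A$ uniform on $(0,1)$, so that $X_{i}=AX_{i-1}+Z_{i}$. Then (\ref{e:sum}) and (\ref{e:between}) hold, although $\sum_{j}\E|C_{j}|^{\delta}=\sum_{j}(1+j\delta)^{-1}=\infty$ for every $\delta>0$.
\end{rem}

\begin{rem}
Under the assumptions of Theorem~\ref{t:main}, the second coordinate may be given the $M_{1}$ topology, as in Remark 4.2 of~\cite{Kr22}. The reason is that the $M_{1}$ and $M_{2}$ topologies agree on $D_{\uparrow}$. Indeed, if $d_{M_{2}}(x_{n},x) \to 0$ in $D_{\uparrow}$, then $x_{n}(t) \to x(t)$ at every continuity point of $x$, including $0$, and $x_{n}(1)=\sup x_{n} \to \sup x=x(1)$. For monotone functions this is $M_{1}$ convergence (Whitt~\cite{Whitt02}, Corollary 12.5.1).
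\end{rem}

\begin{thebibliography}{99}

\bibitem{AvTa92} F. Avram and M. S. Taqqu, Weak convergence of sums of moving averages in the $\alpha$-stable domain of attraction, \emph{Ann. Probab.} \textbf{20} (1992), 483--503.

\bibitem{BaKr14} B. Basrak and D. Krizmani\'{c}, A limit theorem for moving averages in the $\alpha$-stable domain of attraction, \emph{Stochastic Process. Appl.} \textbf{124} (2014), 1070--1083.

\bibitem{BPS18} B. Basrak, H. Planini\'{c} and P. Soulier, An invariance principle for sums and record times of regularly varying stationary sequences, \emph{Probab. Theory Related Fields} \textbf{172} (2018), 869--914.

\bibitem{BaTa16} B. Basrak and A. Tafro, A complete convergence theorem for stationary regularly varying multivariate time series, \emph{Extremes} \textbf{19} (2016), 549--560.

\bibitem{Bi99} P. Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, New York, 1999.

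\bibitem{ChTe79} T. L. Chow and J. L. Teugels, The sum and the maximum of i.i.d.\ random variables, in: \emph{Proceedings of the Second Prague Symposium on Asymptotic Statistics}, North-Holland, Amsterdam, 1979, 81--92.

\bibitem{Da83} R. A. Davis, Stable limits for partial sums of dependent random variables, \emph{Ann. Probab.} \textbf{11} (1983), 262--269.

\bibitem{DaRe85} R. A. Davis and S. I. Resnick, Limit theory for moving averages of random variables with regularly varying tail probabilities, \emph{Ann. Probab.} \textbf{13} (1985), 179--195.

\bibitem{DuRe78} R. Durrett and S. I. Resnick, Functional limit theorems for dependent variables, \emph{Ann. Probab.} \textbf{6} (1978), 829--846.

\bibitem{HiPa14} R. Hintze and I. Pavlyukevich, Small noise asymptotics and first passage times of integrated Ornstein--Uhlenbeck processes driven by $\alpha$-stable L\'{e}vy processes, \emph{Bernoulli} \textbf{20} (2014), 265--281.

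\bibitem{Kr22-1} D. Krizmani\'{c}, A functional limit theorem for moving averages with weakly dependent heavy-tailed innovations, \emph{Braz. J. Probab. Stat.} \textbf{36} (2022), 138--156.

\bibitem{Kr22-2} D. Krizmani\'{c}, Maxima of linear processes with heavy-tailed innovations and random coefficients, \emph{J. Time Series Anal.} \textbf{43} (2022), 238--262.

\bibitem{Kr22} D. Krizmani\'{c}, Joint functional convergence of partial sums and maxima for moving averages with weakly dependent heavy-tailed innovations and random coefficients, arXiv:2210.13275 (2022).

\bibitem{PeUt06} M. Peligrad and S. Utev, Invariance principle for stochastic processes with short memory, in: \emph{High Dimensional Probability}, IMS Lecture Notes Monogr. Ser. \textbf{51}, 2006, 18--32.

\bibitem{Re07} S. I. Resnick, \emph{Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}, Springer, New York, 2007.

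\bibitem{ReRu73} S. I. Resnick and M. Rubinovitch, The structure of extremal processes, \emph{Adv. in Appl. Probab.} \textbf{5} (1973), 287--307.

\bibitem{Sa99} K. Sato, \emph{L\'{e}vy Processes and Infinitely Divisible Distributions}, Cambridge University Press, Cambridge, 1999.

\bibitem{Ty10a} M. Tyran-Kami\'{n}ska, Convergence to L\'{e}vy stable processes under some weak dependence conditions, \emph{Stochastic Process. Appl.} \textbf{120} (2010), 1629--1650.

\bibitem{Ty10b} M. Tyran-Kami\'{n}ska, Functional limit theorems for linear processes in the domain of attraction of stable laws, \emph{Statist. Probab. Lett.} \textbf{80} (2010), 975--981.

\bibitem{Whitt02} W. Whitt, \emph{Stochastic-Process Limits}, Springer, New York, 2002.

\end{thebibliography}

\end{document}
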